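# Decision-Stump Thresholds in Context: Global Convergence and Sharp Finite-Pretraining Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head locates a decision threshold only as precisely as its attention is concentrated. Le, Lok, Nitanda and Tan (2026) proved that gradient descent on $m$ tasks of size $n$, started at a large attention scale and stopped in a prescribed window, has error $\widetilde O((m\wedge n)^{-1}+N^{-1})$ on a fresh context of size $N$. For the same model and algorithm, we remove both the large initialization and the stopping window, and we improve the rate. Let $m\wedge n$ exceed a fixed power of $\log(mn)$. From almost every initialization, the error at all sufficiently large training times $t$ is $O(t^{-1/4}+N^{-1})+\widetilde O((n\sqrt m)^{-1})$. If also $m\le n^3/\log^{21}(mn)$, the risk at interior thresholds has exact order

$$\frac1{mn\log(1+t^{1/4}/(mn))}+\frac1N .$$

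In this range a fixed corpus imposes no error floor, and the total number of observations $mn$ determines when learning slows from polynomial to logarithmic. The proofs rest on a global description of the population landscape and on a cone, defined by the corpus, that empirical gradient descent never leaves.

## 1 Introduction

In in-context learning, a pretrained model solves a new problem from examples in its input while its weights stay fixed (Garg et al., 2022). When the output is a parameter of the data distribution, the model is an amortized estimator (Zammit-Mangion et al., 2025). Its accuracy depends on the new dataset, on the simulated corpus, and on what the optimizer extracts from that corpus.

Le et al. (2026) introduced a model in which all three effects can be studied. A context $\mathcal D$ with threshold $\alpha$ consists of $N$ independent features $X_i\sim\mathrm{Unif}(0,1)$ and labels $Y_i=\mathbf 1\{X_i\le\alpha\}$. One attention head with parameters $\theta=(\lambda,\mu)$ returns

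$$F_N(\theta;\mathcal D)=\frac{\sum_i X_ie^{\lambda Y_i+\mu X_i}}{\sum_i e^{\lambda Y_i+\mu X_i}}. \tag{1}$$

They showed that gradient descent on $m$ tasks of size $n$, started with large $\mu$, raises $\mu$ to order $(m\wedge n)/\log(mn)$. Their comparison of empirical and population gradients stops at that scale. They list small initialization and sharp finite-pretraining limits as open problems. We therefore ask two questions. (1) Does training succeed when the initial attention is diffuse? (2) What accuracy does a fixed corpus deliver if training continues?

Our results address both.

- **Global capture.** The population risk has exactly one critical point, a strict saddle at the origin. Every step size at most one works, from every nonzero nonnegative initialization and, up to reflection, from almost every initialization in the plane (Theorem 5.2).
- **A better bound without a stopping rule.** The corpus term $\widetilde O((m\wedge n)^{-1})$ improves to $\widetilde O((n\sqrt m)^{-1})$, on one event that covers all late iterates (Theorem 3.1).
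- **The exact order of the risk.** For $m\le n^3/\log^{21}(mn)$, we prove matching upper and lower bounds at every late iterate. The scale $\mu$ grows as $t^{1/4}$ until it reaches $mn$, and logarithmically afterwards (Theorem 3.2).

Section 2 fixes the setting and Section 3 states the statistical results. Sections 4 and 5 reduce them to statements about the parameters. Related work and limitations follow in Sections 6 and 7, and the appendices contain the proofs.

## 2 Problem and training procedure

**Tasks.** Fix $\rho\in(0,1/2)$ and put $\ell=1-\rho$, $\Delta=1-2\rho$. The corpus has $m$ independent tasks. Task $j$ has a threshold $\alpha_j\sim\mathrm{Unif}[\rho,\ell]$ and a context $\mathcal D_j$ of size $n$. We write

$$\nu=m\wedge n,\qquad L=\log(mn),\qquad k=\lambda/\mu .$$

**Objective and optimization.** Let $F(\theta;\alpha)$ be (1) with the sums replaced by integrals over $[0,1]$. Define

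$$\widehat{\mathcal R}(\theta)=\frac1{2m}\sum_j(F_n(\theta;\mathcal D_j)-\alpha_j)^2,\qquad \mathcal R(\theta)=\frac1{2\Delta}\int_\rho^\ell(F(\theta;\alpha)-\alpha)^2d\alpha,$$

and set $\widehat v=-\nabla\widehat{\mathcal R}$, $v=-\nabla\mathcal R$. Fix a step size $\gamma\in(0,1]$. The empirical iterates $\widehat\theta_{s+1}=\widehat\theta_s+\gamma\widehat v(\widehat\theta_s)$ and the population iterates $\theta_{s+1}=\theta_s+\gamma v(\theta_s)$ start from the same deterministic $\theta_0$. Let $\mathcal Q=[0,\infty)^2\setminus\{0\}$.

**Assumption 2.1 (Orientation).** Some population iterate lies in $\mathcal Q$.

This holds for every $\theta_0\in\mathcal Q$, however small, and so includes the initializations of Le et al. (2026). By Theorem 5.2, for almost every $\theta_0\in\mathbb R^2$ it holds for $\theta_0$ or for $-\theta_0$.

The reflection $(X,Y,\alpha)\mapsto(1-X,1-Y,1-\alpha)$ preserves the law of the corpus and exchanges $\theta$ with $-\theta$. Thus, if $-\theta_0$ satisfies the assumption, Theorems 3.1 and 3.2 hold with $[\rho,\ell-\eta]$ in place of $[\rho+\eta,\ell]$.

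**Assumption 2.2 (Corpus size).** $\nu\ge\max\{\nu_0,L^{80}\}$, where $\nu_0$ is sufficiently large.

**Constants.** Positive constants $c,C$ depend only on $\rho$ and on their subscripts. The thresholds $\nu_0$ and $s_0$ may depend on $\rho,\eta,\gamma,\theta_0$, and on $\delta$ where it appears. None depends on $m,n,N$ or $s$. Powers of $L$ are not optimized.

## 3 Learned estimation at all training times

Write $\mathbb P_{\rm fr}$ and $\mathbb E_{\rm fr}$ for probability and expectation, given the corpus, over a fresh context $\mathcal D$ of size $N$ with threshold $\alpha$.

**Theorem 3.1 (Estimation without a stopping rule).** Suppose Assumptions 2.1 and 2.2 hold, and fix $\eta\in(0,\Delta)$. With probability at least $1-(mn)^{-1}$ over the corpus, for all $s\ge s_0$, $\alpha\in[\rho+\eta,\ell]$, $N\ge1$ and $u\ge1$,

$$\mathbb P_{\rm fr}\left(|F_N(\widehat\theta_s;\mathcal D)-\alpha|\le C_\eta\Big[\frac1{(\gamma s)^{1/4}}+\frac{L^6}{n\sqrt m}+\frac uN\Big]\right)\ge1-2e^{-u}.$$

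The second result is stated in terms of

$$\Phi(t)=mn\log\Big(1+\frac{t^{1/4}}{mn}\Big).$$

**Theorem 3.2 (Exact order of the risk).** Suppose in addition that $m\le n^3/L^{21}$, and fix $\delta\in(0,1)$. With probability at least $1-\delta$ over the corpus, for all $s\ge s_0$, $\alpha\in[\rho+\eta,\ell]$ and $N\ge1$,

$$c_{\eta,\delta}\Big[\frac1{\Phi(\gamma s)}+\frac1N\Big]\le\mathbb E_{\rm fr}|F_N(\widehat\theta_s;\mathcal D)-\alpha|\le C_{\eta,\delta}\Big[\frac1{\Phi(\gamma s)}+\frac1N\Big].$$

For every $u\ge1$, the error is at most $C_{\eta,\delta}[1/\Phi(\gamma s)+u/N]$ with $\mathbb P_{\rm fr}$-probability at least $1-2e^{-u}$.

Each corpus event covers all $s\ge s_0$, so the checkpoint may depend on the corpus in any way.

**Comparison with the earlier bound.** Let $A_{m,n}\asymp\nu/L$. Theorem 3.1 of Le et al. (2026) bounds the error by $C_\eta[(1+\log(1+CA_{m,n}u))/A_{m,n}+u/N]$ in a window where $\gamma s\asymp A_{m,n}^4$. In that window our Theorem 3.1 gives $C_\eta[1/A_{m,n}+u/N]$. Later iterates do better:

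| Result | Training time $\gamma s$ | Pretraining error |
|---|---|---|
| Le et al. (2026) | $\asymp A_{m,n}^4$ | $\widetilde O(1/(m\wedge n))$ |
| Theorem 3.1 | $\ge n^4m^2$ | $\widetilde O(1/(n\sqrt m))$ |
| Theorem 3.2 | $\asymp(mn)^4$ | $\Theta(1/(mn))$ |
| Theorem 3.2 | $\to\infty$ | $\Theta(1/(mn\log s))$ |

**Pretraining budget.** In the range of Theorem 3.2, risk $O(1/N)$ is attainable in time polynomial in $N$ exactly when $mn=\Omega(N/\log N)$. The earlier guarantee needs both $m$ and $n$ to be at least of order $N$.

## 4 From parameters to fresh-context risk

We use the two-class decomposition of Le et al. (2026), for finite and infinite contexts alike. Let $p$ and $q=1-p$ be the attention masses of the positive and negative classes. Under the attention weights, let $\alpha-\beta$ be the mean of the positive class, $\alpha-\beta+d$ the mean of the negative class, and $w^\pm$ the two variances. The quantities $\beta,d,w^\pm$ lie in $[0,1]$ and do not depend on $\lambda$. The residual is

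$$r:=F-\alpha=qd-\beta. \tag{2}$$

At an interior threshold, a rough lower bound on $k$ makes $q$ negligible. The risk is then governed by $\mu$.

**Proposition 4.1 (Risk of a fixed estimator).** Let $\mu>0$, $k\ge\ell-\eta/2$ and $\alpha\in[\rho+\eta,\ell]$. For all $N,u\ge1$,

$$\mathbb P_{\rm fr}\big(|F_N-\alpha|>C_\eta[\mu^{-1}+u/N]\big)\le2e^{-u}.$$

If $\mu$ exceeds a constant $\mu_\eta$, then $c_\eta(\mu^{-1}+N^{-1})\le\mathbb E_{\rm fr}|F_N-\alpha|\le C_\eta(\mu^{-1}+N^{-1})$.

The proof is in Appendix E. It remains to control $\widehat k_s$ and $\widehat\mu_s$.

## 5 From pretraining to parameter growth

### 5.1 Global population capture

The identities in the next lemma are those of Le et al. (2026, Lemmas 5.1 and B.1).

**Lemma 5.1 (Gradients and smoothness).** With $w=pw^++qw^-$,

$$\partial_\lambda F=\mathrm{Cov}_\theta(X,Y)=-pqd,\qquad\partial_\mu F=\mathrm{Var}_\theta(X)=pqd^2+w .$$

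The fields $v$ and $\widehat v$ are $\frac58$-Lipschitz, and their coordinates are at most $\frac14$ in absolute value. Moreover, $\gamma\sum_s\|v(\theta_s)\|^2\le1$ and $\gamma\sum_s\|\widehat v(\widehat\theta_s)\|^2\le1$.

**Theorem 5.2 (Global capture).**

(a) The origin is the only critical point of $\mathcal R$, and it is a strict saddle.

(b) For Lebesgue-almost every $\theta_0$, some $\theta_s$ lies in $\mathcal Q\cup(-\mathcal Q)$.

(c) Under Assumption 2.1, for every $M$ some $\theta_s$ has $\mu_s>M$ and $\ell<k_s<2$.

Appendix B proves this by differentiating in the threshold $\alpha$. Both coordinates of $v$ become integrals against the derivative of one unimodal function, and their signs can be compared without large-$\mu$ asymptotics.

### 5.2 Finite pretraining beyond the population regime

Put $B=n\sqrt m/L^6$.

**Theorem 5.3 (Parameter growth).** Suppose Assumptions 2.1 and 2.2 hold.

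(a) With probability at least $1-(mn)^{-1}$, for all $s\ge s_0$,

$$\ell-CL/\nu\le\widehat k_s\le2,\qquad\widehat\mu_s\ge\min\{c(\gamma s)^{1/4},B\}.$$

(b) If $m\le n^3/L^{21}$, then with probability at least $1-\delta$ these bounds hold together with $c_\delta\Phi(\gamma s)\le\widehat\mu_s\le C_\delta\Phi(\gamma s)$ for all $s\ge s_0$.

**Why sharpening continues.** Put $f_j=r_jp_jq_jd_j$. Lemma 5.1 gives

$$\widehat v_\lambda=\frac1m\sum_jf_j,\qquad\widehat v_\mu=-\frac1m\sum_j(f_jd_j+r_jw_j). \tag{3}$$

The terms $f_j$ come from the few tasks whose two classes compete for attention, and their average need not concentrate. However, these tasks all have $d_j\approx k$, so the terms almost cancel in $\widehat v_\mu+k\widehat v_\lambda$. What remains is the *sharpening force*

$$S(\mu)=\frac1m\sum_j\beta_jw_j^+ .$$

When $\mu>n$, a task contributes to $S$ mainly if its two largest positive features are within about $1/\mu$ of each other. This has probability of order $n/\mu$, and the contribution is then of order $n^{-1}\mu^{-2}$. So $S(\mu)$ keeps its population order $\mu^{-3}$ until the corpus runs out of such tasks, at $\mu\asymp mn$. After that it decays exponentially but stays positive. Appendices C and D turn this outline into a proof.

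## 6 Related Work

**Learned statistical estimators.** The closest work is Le et al. (2026). From it we take the model, the decomposition (2), the gradient identities, and the plan of tracking population iterates for a bounded time before switching to a barrier argument. Their barriers are deterministic and are maintained by gradient concentration. Our lower barrier is an order statistic of the corpus, and we make no comparison with the population gradient after entry. Rödder et al. (2025) give general risk decompositions for neural estimators without analyzing training trajectories.

**Diverging parameters.** Logarithmic norm growth on finite separable data was established by Soudry et al. (2018). Tarzanagh et al. (2023) prove max-margin token selection for attention under decreasing losses. Our loss is quadratic, and its residuals can take both signs. Varre et al. (2026) show that gradient flow favors low-entropy softmax outputs, and Liu et al. (2026) connect concentrating attention with power laws in training time.

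**Attention scale and context length.** Bruno et al. (2026) identify the scale at which attention over random tokens passes from averaging to selecting one token. The analogous scale here is $\mu\asymp n$. Theorem 5.3 shows that training crosses it with no change in the order of growth.

## 7 Discussion

**The roles of $m$ and $n$.** The minimum $m\wedge n$ controls our lower bound on the score ratio, and hence the range of thresholds covered. In the range of Theorem 3.2, the order of the risk at those thresholds depends on the corpus only through $mn$.

**Scope and further questions.** For $m>n^3/L^{21}$ we prove Theorem 3.1 only, and the exact long-time rate remains open. Assumption 2.2 omits the range $L\ll\nu<L^{80}$, where Le et al. (2026) obtain an inverse-polylogarithmic bound. The entry time $s_0$ does not depend on the corpus size, but we do not quantify its dependence on $\theta_0$. Label noise, nonuniform features and learned split features are not treated.

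# Supplementary Material

**Roadmap.** Appendices A and B prove Lemma 5.1 and Theorem 5.2. Appendix C collects the probabilistic facts about the corpus. Appendix D uses them to prove Theorem 5.3. Appendix E proves Proposition 4.1 and assembles Theorems 3.1 and 3.2.

## A Basic Identities

*Proof of Lemma 5.1.* Differentiating a tilted mean gives the covariance formulas, and conditioning on $Y$ gives their two-class forms. Since $X,Y\in[0,1]$ and $|r|\le1$, each gradient coordinate is at most $1/4$ in absolute value.

For a unit vector $\xi$, the variable $T=\xi_1Y+\xi_2X$ has range at most $\sqrt2$, hence variance at most $1/2$. Thus $(\partial_\xi F)^2\le1/8$ and $|\partial_\xi^2F|=|\mathbb E_\theta(X-F)(T-\mathbb E_\theta T)^2|\le1/2$. Both risks therefore have Hessian norm at most $5/8$. Each step lowers the risk by at least $\gamma/2$ times the squared gradient norm, and the initial risk is at most $1/2$. ∎

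## B Proof of Global Population Capture

### B.1 Differentiation in the threshold

Fix $\theta\in\mathbb R^2$, and let primes denote derivatives in $\alpha\in(0,1)$. With $\omega(x)=e^{\lambda\mathbf 1\{x\le\alpha\}+\mu x}$, define

$$Z=\int_0^1\omega,\qquad U=\int_0^1(x-F)^2\omega,\qquad W=\int_0^\alpha(F-x)\,\omega,\qquad Z_0=\int_0^1e^{\mu x}dx .$$

Then $U=Z\,\mathrm{Var}_\theta(X)>0$, $W=Zpqd>0$ and $Z'=(e^\lambda-1)e^{\mu\alpha}$. We claim that

$$(Zr)'=-Z,\qquad U'=Z'r^2,\qquad W'=e^{\lambda+\mu\alpha}Z_0\,r/Z. \tag{4}$$

The first identity follows from $Zr=\int(x-\alpha)\omega$, and it gives $F'=-Z'r/Z$. The second uses $\int(x-F)\omega=0$. For the third,

$$W'=e^{\lambda+\mu\alpha}r+pZF'=e^{\mu\alpha}r\,(p+e^\lambda q),\qquad p+e^\lambda q=e^\lambda Z_0/Z .$$

Since $Zr$ is strictly decreasing and $r(0)>0>r(1)$, the residual has a unique zero $\alpha_0\in(0,1)$. The function $W$ strictly increases before $\alpha_0$ and strictly decreases after it. With $c_\theta=e^{-\lambda}/(\Delta Z_0)$, Lemma 5.1 and (4) give

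$$v_\lambda=c_\theta\int_\rho^\ell e^{-\mu\alpha}WW'\,d\alpha,\qquad v_\mu=-c_\theta\int_\rho^\ell e^{-\mu\alpha}UW'\,d\alpha. \tag{5}$$

**Lemma B.1 (Equal signs).** If $\theta\in\mathcal Q$ and $v_\lambda\le0$, then $v_\mu>0$.

*Proof.* If $\alpha_0\le\rho$, then $v_\mu>0$. If $\alpha_0\ge\ell$, then $v_\lambda>0$. So assume $\rho<\alpha_0<\ell$, and put

$$P(\alpha)=-\int_{\alpha_0}^\alpha e^{-\mu x}W(x)W'(x)\,dx .$$

This function strictly increases as $\alpha$ moves away from $\alpha_0$ in either direction. Let $\alpha_-(t)<\alpha_0<\alpha_+(t)$ be its inverse branches. By (5), the hypothesis says $P(\rho)\le P(\ell)$, and

$$\frac{v_\mu}{c_\theta}=\int_0^{P(\ell)}\frac UW(\alpha_+(t))\,dt-\int_0^{P(\rho)}\frac UW(\alpha_-(t))\,dt .$$

Let $0<t\le P(\rho)$. Since $e^{-\mu x}$ is nonincreasing,

$$W(\alpha_0)^2-W(\alpha_-)^2\le2te^{\mu\alpha_0}\le W(\alpha_0)^2-W(\alpha_+)^2 .$$

Hence $W(\alpha_+)\le W(\alpha_-)$, strictly if $\mu>0$. By (4), $U(\alpha_+)\ge U(\alpha_-)$, strictly if $\lambda>0$. The first integrand thus strictly exceeds the second, and $v_\mu>0$. ∎

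**Lemma B.2 (Opposite signs).** If $\lambda\ge0\ge\mu$ and $\theta\ne0$, then $v_\lambda<0<v_\mu$.

*Proof.* Now $e^{-\mu\alpha}$ and $U$ are nondecreasing. Every nondecreasing $\psi$ satisfies $\psi W'\le\psi(\alpha_0)W'$. Therefore (5) gives

$$v_\lambda\le\tfrac12c_\theta e^{-\mu\alpha_0}\{W(\ell)^2-W(\rho)^2\},\qquad v_\mu\ge c_\theta e^{-\mu\alpha_0}U(\alpha_0)\{W(\rho)-W(\ell)\}.$$

It suffices to show $W(\ell)<W(\rho)$. The function $G=e^{-\lambda}ZW=e^{-\lambda}(Zp)(Zq)d$ does not depend on $\lambda$. Evaluating it at $\lambda=0$ gives

$$G(\ell)-G(\rho)=Z_0\int_\rho^\ell(\bar x-x)e^{\mu x}dx,$$

where $\bar x$ is the mean of the density $e^{\mu x}/Z_0$ on $[0,1]$. Under this density, the mean of $X$ given $|X-\frac12|=t$ is $\frac12+t\tanh(\mu t)$, which is nonincreasing in $t$. Hence $G(\ell)\le G(\rho)$, strictly if $\mu<0$. Also $Z(\ell)\ge Z(\rho)$, strictly if $\lambda>0$. The claim follows from $W=e^\lambda G/Z$. ∎

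### B.2 Completion of the proof

*Proof of Theorem 5.2.* (a) Reflection gives $v(-\theta)=-v(\theta)$. So the origin is critical, and Lemmas B.1 and B.2 exclude every other point.

Put $t=\alpha-\frac12$ and $\sigma=\frac14-t^2$. At $\theta=0$ we have $\mathrm{Var}X=1/12$ and $\mathrm{Cov}(X,Y)=-\sigma/2$. The third cumulants of $(X,X,X)$, $(X,X,Y)$ and $(X,Y,Y)$ are $0$, $-t\sigma/3$ and $t\sigma$. Thus

$$r=-t+\frac\mu{12}-\frac{\lambda\sigma}2+\frac{t\sigma}2\Big(\lambda^2-\frac23\lambda\mu\Big)+O(\|\theta\|^3).$$

The law of $t$ is symmetric, with $\mathbb Et^2=\Delta^2/12$ and $\mathbb Et^4=\Delta^4/80$. Hence

$$2\mathcal R(\theta)=\frac{\Delta^2}{12}+\Big(\frac\mu{12}-\frac{(1-\Delta^2)\lambda}8\Big)^2-\frac{\Delta^4}{120}\lambda\mu+O(\|\theta\|^3).$$

The least eigenvalue $-\chi$ of the Hessian is therefore negative. The off-diagonal entry is negative too, so the corresponding eigenvector $\xi$ can be taken with positive entries.

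(b) By Lemma 5.1, $v(\theta_s)\to0$. By (a), every bounded trajectory converges to the origin. If a trajectory avoids $\mathcal Q\cup(-\mathcal Q)$, then Lemma B.2 and reflection give $\langle\theta_s,v(\theta_s)\rangle\le0$ for all $s$. Hence $\|\theta_s\|^2\le\|\theta_0\|^2+1$, and the trajectory converges to the origin.

We now use a theorem of Lee et al. (2019). For a $C^2$ function with Hessian norm at most $H$ and a step size below $1/H$, the initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set. It applies with $H=5/8$.

(c) Lemma B.2 and reflection give $v_\lambda(0,\mu)\ge0$ and $v_\mu(\lambda,0)\ge0$ for $\lambda,\mu\ge0$. By the Lipschitz bound, a step from $\mathcal Q$ leaves each coordinate at least $3/8$ of its previous value. So $\mathcal Q$ is invariant. Near the origin in $\mathcal Q$ we have $\langle\xi,v\rangle=\chi\langle\xi,\theta\rangle+O(\|\theta\|^2)>0$. The trajectory therefore cannot converge to the origin, and it is unbounded.

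On $\mathcal Q$, for $\alpha\ge\rho$, we have $2Zr\le e^\mu-\rho^2e^\lambda$. If $\lambda-\mu>2\log(1/\rho)$, all residuals are negative, so $v_\lambda<0<v_\mu$. Thus $\lambda_s-\mu_s$ is bounded above, and $\mu_s$ is unbounded. Since steps are bounded, there are iterates with arbitrarily large $\mu$, with $k<2$ and with $v_\mu>0$.

It remains to show that $v_\mu<0$ when $\mu$ is large and $0\le k\le\ell$. Within each class, the distance to the right endpoint is a truncated exponential variable. So $\beta\le1/\mu$, $w\le2/\mu^2$ and $d\ge\rho/2$ on $[\rho,\ell]$. Direct integration shows that $p/q$ is within a factor $2$ of $e^{\mu(k+\alpha-1)}$.

If $k\le\rho$, then $q\ge1/3$ and $r>0$ throughout, so $v_\mu<0$. If $\rho\le k\le\ell$, then $r\,\mathrm{Var}_\theta X\ge c$ on a subinterval of length $1/\mu$ with endpoint $1-k$. Wherever $r<0$, (2) gives $|r|\le1/\mu$ and $\mathrm{Var}_\theta X\le2/\mu$. Hence $-\Delta v_\mu\ge c/\mu-2/\mu^2>0$. ∎

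## C Estimates for the Corpus

**Threshold convention.** In Appendices C and D we take $\mu\ge M_0$, where $M_0$ is a large constant depending only on $\rho$. Put

$$h=h(\mu)=\min\{\mu^{1/20},L^2\},\qquad\bar\beta=h(\mu^{-1}+n^{-1}),\qquad\tau=he^{-h}.$$

By enlarging $M_0$ and $\nu_0$, we can make $h$ exceed any constant depending on $\rho$. Assumption 2.2 gives

$$h=L^2\ \text{ if }\mu\ge\sqrt\nu,\qquad h^{20}\le\mu\wedge\nu,\qquad\bar\beta\le2h^{-19},\qquad\tau\le(\mu\wedge mn)^{-20}. \tag{6}$$

**Task variables.** Let $x^+$ and $x^-$ be the largest features in the positive and negative classes of a task. Put

$$a=\alpha-x^+,\qquad b=1-x^-,\qquad D=x^--x^+=1-\alpha+a-b .$$

The *depth* $y_i$ of a point is its distance from the largest feature in its class. Let $g^\pm$ be the smallest nonzero depth in each class, or $1$ if there is none. Let $\zeta^\pm=\sum e^{-\mu y_i}$, summed over the class, and let $\epsilon^\pm$ be the weighted mean depth. With $z=\lambda-\mu D$,

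$$\beta=a+\epsilon^+,\qquad d=D+\epsilon^+-\epsilon^-,\qquad\frac pq=e^z\frac{\zeta^+}{\zeta^-},\qquad\epsilon^\pm,w^\pm\le ne^{-\mu g^\pm}. \tag{7}$$

We set $D=-1$ if a class is empty, and $\beta w^+=0$ if the positive class is empty.

### C.1 Counts and class separations

**Lemma C.1 (Interval counts).** Take $n'\le mn$ independent real variables with law $\pi'$. With probability at least $1-(mn)^{-3}$, every interval $I$ contains between $n'\pi'(I)/2-7L$ and $2n'\pi'(I)+7L$ of them.

*Proof.* The quantile transform reduces the claim to the uniform law. A binomial variable with mean $\bar m$ leaves $[\bar m/2-x,2\bar m+x]$ with probability at most $2e^{-x}$. Apply this with $x=6L$ to the intervals with endpoints in $\mathbb Z/n'$, and approximate any other interval from inside and outside. ∎

Put $\bar K=\ell+(\log n)/(4n)$.

**Lemma C.2 (Law of the separation).** The law of $D$ is within total variation $2\ell^n$ of a law $\pi$ whose density $\varphi$ has these properties:

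1. $\varphi\le1/\Delta$, and $\log\varphi$ is $(n/\rho)$-Lipschitz on $[0,1]$.
2. $\varphi\ge c$ on $[\frac12,\ell]$, $\varphi\ge cn^{-1/4}$ on $[\frac12,\bar K]$, and $\pi((\bar K,\infty))\le Cn^{-5/4}$.

Moreover, given $(\alpha,a,b)$ with $a+b\le1/2$, we have $\mathbb P(g^\pm\le x)\le2nx$.

*Proof.* Given $\alpha$, the pair $(a,b)$ has density $n(n-1)(1-a-b)^{n-2}$ on $(0,\alpha)\times(0,1-\alpha)$, of mass at least $1-2\ell^n$. The same formula is a probability density on the whole simplex, under which $a-b$ has density $\frac n2(1-|x|)_+^{n-1}$. So we may take

$$\varphi(y)=\frac n{2\Delta}\int_\rho^\ell(1-|y-x|)_+^{n-1}dx .$$

Property 1 follows because $|y-x|\le\ell$ for $y\in[0,1]$. For $y\in[\frac12,\ell]$, integrating over $x\in[y-\Delta/2,y]$ gives $\varphi\ge c$. The rest of property 2 follows from

$$2\Delta\,\varphi(\ell+x)=(1-x)_+^n-(1-x-\Delta)_+^n\qquad(x\ge0).$$

Finally, given $(\alpha,a,b)$, the other $n-2$ points are independent and uniform on a set of length $1-a-b$. A union bound gives the last claim. ∎

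### C.2 The sharpening force

**Lemma C.3 (One task at one scale).** Fix $\alpha\in[\rho,\ell]$. Let $n$ and $M$ exceed constants depending only on $\rho$, and put $\kappa=n/M$.

(i) There is an event of probability at least $c(1\wedge\kappa)$ on which, for all $\mu\ge M$,

$$\beta\ge c(n^{-1}+M^{-1})e^{-2\mu/M},\qquad w^+\ge cM^{-2}e^{-3\mu/M}.$$

(ii) The variable $\Xi=\mathbf 1\{a\le\rho/2\}\sup_{M\le\mu\le2M}\beta w^+$ satisfies $\mathbb E\Xi\le CM^{-3}$ and $\mathbb E\Xi^2\le CM^{-6}(1+M/n)$.

*Proof.* Condition on $a$. The other $n-1$ points are independent and uniform on $[0,1]\setminus(x^+,\alpha]$, with density between $1$ and $1/\rho$. Let $\Sigma=\sum e^{-My_i/2}$, summed over the positive points other than $x^+$. This is a sum of independent $[0,1]$-valued variables with total mean at most $C\kappa$. Hence, for integers $i\ge1$,

$$\mathbb E[\Sigma^i\mid a]\le C_i(\kappa+\kappa^i). \tag{8}$$

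Let $J$ and $J'$ count the positive points with depths in $[1/M,2/M]$ and $[0,1/(2M)]$. If $a\le\rho/2$, then $J$ and $J'-1$ are binomial with means of order $\kappa$.

(i) Consider the event

$$1/n\le a\le\rho/2,\qquad J,J'\ge c(1+\kappa),\qquad\Sigma\le C(1+\kappa).$$

The first condition has probability $(1-1/n)^n-(1-\rho/2)^n\ge c$. If $\kappa$ exceeds a large constant $\kappa_0$, the other conditions have conditional probability at least $1/2$, by the Chebyshev and Markov inequalities. If $\kappa\le\kappa_0$, then $J'\ge1$ always, $\mathbb P(J\ge1\mid a)\ge c\kappa$, and $\mathbb P(\Sigma>H\mid a)\le C\kappa/H$. A large constant $H$ gives the required probability.

On this event, $\zeta^+\le1+\Sigma$ for $\mu\ge M$. The two depth windows then have within-class weights at least $ce^{-2\mu/M}$ and $ce^{-\mu/M}$, and they are $1/(2M)$ apart. Both bounds follow.

(ii) Put $R=\Sigma/J'$. For $M\le\mu\le2M$ we have $\zeta^+\ge e^{-1}J'$, so $\epsilon^+\le CR/M$ and $w^+\le CR/M^2$. Hence $\Xi\le CM^{-2}R(a+R/M)$.

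For $a\le\rho/2$ we have $\mathbb E[R^i\mid a]\le C_i(1\wedge\kappa)$. When $\kappa\le1$, this follows from (8). When $\kappa>1$, use (8), Cauchy–Schwarz, and the bound $\mathbb E[(J')^{-2i}\mid a]\le C_i\kappa^{-2i}$, which follows from the Chernoff bound. Since $\mathbb P(a>x)\le e^{-nx}$, we get

$$\mathbb E\Xi^i\le CM^{-2i}(n^{-1}+M^{-1})^i(1\wedge\kappa)\qquad(i=1,2).\qquad∎$$

Let $S^\circ(\mu)=m^{-1}\sum_{j:\alpha_j\ge1/2}\beta_jw_j^+$, so that $S^\circ\le S$.

**Lemma C.4 (Size of the sharpening force).**

(i) With probability at least $1-(mn)^{-2}$, $S^\circ(\mu)\ge c\mu^{-3}$ for $M_0\le\mu\le4B$. The constant $c$ does not depend on $M_0$.

(ii) With probability at least $1-\delta/2$, for all $\mu\ge M_0$,

$$c_\delta\mu^{-3}e^{-C_\delta\mu/(mn)}\le S(\mu)\le C_\delta\mu^{-3}e^{-c_\delta\mu/(mn)}. \tag{9}$$

*Proof.* Count the tasks that have $\alpha_j\ge1/2$ and satisfy the event of Lemma C.3(i). By the Chernoff bound, except with probability $\exp\{-cm(1\wedge n/M)\}$,

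$$S^\circ(\mu)\ge cM^{-3}e^{-5\mu/M}\quad\text{for all }\mu\ge M. \tag{10}$$

We use the scales $M=2^iM_0$. Those with $M\le4B$ have total failure probability at most $CLe^{-c\sqrt m}$, which proves (i).

Let $H$ be a large constant depending on $\delta$. The scales $M\le mn/H$ have total failure probability at most $CLe^{-cm}+Ce^{-cH}$. Applying (10) at the largest such scale not exceeding $\mu$ gives the lower bound in (9).

For the upper bound, all $a_j$ are at most $\rho/2$ except with probability $m(1-\rho/2)^n$. By Lemma C.3(ii) and Chebyshev's inequality, $m^{-1}\sum_j\Xi_j\le(C+H)M^{-3}$ except with probability $C(1+M/n)/(mH^2)$. These probabilities sum to at most $C/H^2$ over the scales $M\le mn$. This handles $\mu\le mn$.

Finally, take $M=mn$. By the conditional density bound in the proof of Lemma C.3, $\min_jg_j^+\ge1/(HM)$ except with probability $C/H$. In that case, for $\mu\ge M$,

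$$\beta_jw_j^+\le Ce^{-(\mu-M)/(HM)}\,M^{-2}\Sigma_j(a_j+\Sigma_j/M).$$

By (8), $M^{-2}\Sigma_j(a_j+\Sigma_j/M)$ has mean at most $CM^{-3}$. Markov's inequality gives $S(\mu)\le CHM^{-3}e^{-\mu/(HM)}$ for all $\mu\ge M$, except with probability $1/H$. Halving the exponent absorbs the factor $(\mu/M)^3$. ∎

### C.3 The good event

Write $\mathcal N(I)=\#\{j:D_j\in I\}$. Let $\mathcal E$ be the event on which the following hold.

- **(E1)** In each context, each interval $I\subset[0,1]$ contains between $n|I|/2-7L$ and $2n|I|+7L$ features.
- **(E2)** For each interval $I$, $\;m\pi(I)/2-CL\le\mathcal N(I)\le2m\pi(I)+CL$.
- **(E3)** For each $x>0$, $\;\#\{j:D_j>\bar K,\ g_j^-\le x\}\le C(mn^{-1/4}x+L)$.
- **(E4)** The conclusion of Lemma C.4(i) holds.

Condition (E1) implies that both classes are nonempty and that $a_j,b_j\le CL/n$.

Lemmas C.1, C.2 and C.4 give $\mathbb P(\mathcal E^c)\le4(mn)^{-2}$. For (E2), note that $2m\ell^n\le1$. For (E3), apply Lemma C.1 to the variable that equals $g^-$ when $D>\bar K$ and $a+b\le1/2$, and equals $-1$ otherwise. It lies in $[0,x]$ with probability at most $Cn^{-5/4}\cdot2nx$.

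Call task $j$ *active* if $|z_j|\le h$. Let $A$ be the number of active tasks, and let $A_1$ be the number with $|z_j|\le1$.

**Lemma C.5 (Taskwise bounds).** On $\mathcal E$, for $\mu\ge M_0$, every task satisfies

$$h^{-1}\le\zeta^+/\zeta^-\le h,\qquad\beta\le\bar\beta,\qquad|d-D|\le h/\mu,\qquad w^\pm\le h/\mu^2,\qquad d\ge\rho/2 .$$

Furthermore, $A\le Ch(m/\mu+1)$ and

$$f_j\ge-\bar\beta^2\ \text{ always},\qquad|f_j|\le\tau\ \text{ if }|z_j|>h,\qquad f_j\ge h^{-3}\ \text{ if }|z_j|\le1. \tag{11}$$

*Proof.* By (E1), each class satisfies

$$\sum e^{-\mu y_i/2}\le4n/\mu+7L,\qquad\zeta^\pm\ge e^{-1}\max\{1,\ n/(2\mu)-7L\}.$$

The ratio of these two bounds is at most $C$ when $\mu\le\sqrt\nu$, and at most $CL$ always. By (6), it is at most an arbitrarily small multiple of $h$. Each of $1$, $\mu y$ and $(\mu y)^2$ is at most $Ce^{\mu y/2}$. Hence $\zeta^\pm/\zeta^\mp$, $\mu\epsilon^\pm$ and $\mu^2w^\pm$ are at most $h/2$. Also $a\le CL/n$, which is at most $1/\mu$ when $\mu\le\sqrt\nu$ and at most $h/n$ otherwise. The first display now follows from (7).

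Condition (E2) gives $A\le C(mh/\mu+L)$. We have $L\le m/\mu$ when $\mu\le\sqrt\nu$, and $L\le h$ otherwise.

If $r_j<0$, then $|r_j|$ and $q_jd_j$ are at most $\beta_j$, so $f_j\ge-\bar\beta^2$. By (7), $q_j\le\tau$ if $z_j>h$, and $p_j\le\tau$ if $z_j<-h$. If $|z_j|\le1$, then $p_jq_j\ge c/h$ and $r_j\ge c/h-\bar\beta$, so $f_j\ge ch^{-2}\ge h^{-3}$. ∎

**Lemma C.6 (Isolation of the extreme task).** Let $j_*$ maximize $D_j$, and put $g_0=L^2/B$. The probability that $\mathcal E$ holds and

$$g^\pm_{j_*}\ge g_0,\qquad D_{j_*}-D_j\ge g_0\quad\text{for all }j\ne j_* \tag{12}$$

fails is at most $CL^8/\sqrt m+2m\ell^n$.

*Proof.* We have $ng_0=L^8/\sqrt m\le1$. The index $j_*$ is determined by the triples $(\alpha_j,a_j,b_j)$. So Lemma C.2 bounds the failure probability of the first condition by $4ng_0$.

For the second, couple the $D_j$ with a sample from $\pi$, at cost $2m\ell^n$. On $\mathcal E$ the second largest value $y$ lies in $[0,1-1/n]$. Given such a $y$, the largest value has law $\pi$ conditioned to exceed $y$. It falls within $g_0$ of $y$ with probability at most $\pi((y,y+g_0])/\pi((y,y+1/n])\le Cng_0$, by property 1 of Lemma C.2. ∎

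## D Proof of the Parameter-Growth Theorem

We work on $\mathcal E$. Define

$$K=\begin{cases}\max_jD_j,&m\le n^3/L^{21}\quad\text{(Case I)},\\ \max\{D_j:D_j\le\bar K\},&m>n^3/L^{21}\quad\text{(Case II)}.\end{cases}$$

In Case II we have $m\ge n^2$ and $\nu=n$. By (E2), some $D_j$ lies in $[\ell-CL/m,\ell]$. By (E1), all $D_j$ are at most $\ell+CL/n$. Hence

$$|K-\ell|\le CL/\nu,\qquad\tfrac12<K<1. \tag{13}$$

Let $\mathcal C=\{\theta:\mu\ge M_0,\ K\le k\le2\}$.

### D.1 One-step barrier stability

**Lemma D.1 (Barriers at every scale).** If $\theta\in\mathcal C$, then $\theta+\gamma\widehat v(\theta)$ has ratio in $[K,2]$.

*Proof.* **Upper barrier.** One step changes $2\mu-\lambda$ by at most $3/4$, so assume $\lambda\ge2\mu-1$. By (E1), each context has at least $n\rho/8$ features in $[0,\rho/2]$. Therefore

$$\sum_i(X_i-\alpha)e^{\lambda Y_i+\mu X_i}\le n(e^\mu-\rho^2e^\lambda/16)<0 .$$

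All residuals are negative, so $\widehat v_\lambda\le0\le\widehat v_\mu$ and $2\mu-\lambda$ does not decrease.

**Lower barrier.** One step changes $\lambda-K\mu$ by at most $1/2$, so assume $0\le\lambda-K\mu\le1/2$. Put $I=[K-1/(2\mu),K]$. Since $K$ is one of the $D_j$, we have $A_1\ge\mathcal N(I)\ge1$. We claim that also

$$A_1\ge mh^5\bar\beta^2/\mu. \tag{14}$$

Suppose first that $\mu\le\nu/L^2$. By (13), $I\cap[\frac12,\ell]$ has length at least $1/(4\mu)$. Since $m/\mu\ge L^2$, (E2) gives $A_1\ge cm/\mu$, and (14) follows from (6).

Suppose next that $\mu>\nu/L^2$, so that $h=L^2$ and $\bar\beta\le2L^4/\nu$. In Case I, the right side of (14) is at most $4mL^{20}/\nu^3\le1$. In Case II, $I\subset[\frac12,\bar K]$, so

$$A_1\ge\max\{1,\ cmn^{-1/4}/\mu-CL\}\ge cmn^{-1/4}/(L\mu),$$

whereas $h^5\bar\beta^2\le4L^{18}/n^2$. This proves (14).

By (3) and Lemma C.5,

$$m(\widehat v_\lambda-K\widehat v_\mu)=\sum_j\{f_j(1+Kd_j)+Kr_jw_j\}\ge h^{-3}A_1-2\bar\beta^2A-2m\tau-m\bar\beta^2/\mu .$$

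Each subtracted term is at most $Ch^{-4}A_1$, by (6), (14), $A_1\ge1$ and the bound on $A$. So $\lambda-K\mu$ increases. ∎

### D.2 Regime I: radial drift up to scale $B$

The next lemma shifts the radial direction slightly, so that the large terms $f_j$ all have a favorable sign.

**Lemma D.2 (Shifted radial drift).** Let $\theta\in\mathcal C$, $\mu\le4B$ and $4h\le\Lambda\le16h$. Then

$$\langle\theta,\widehat v\rangle+\Lambda\widehat v_\lambda\ge\mu S^\circ(\mu)-\frac C{h\mu^2},\qquad\langle\theta,\widehat v\rangle-\Lambda\widehat v_\lambda\le\mu S(\mu)+\frac C{h\mu^2}.$$

*Proof.* Here $\tau\le\mu^{-20}$. Put $\Pi=m^{-1}\sum_{j\text{ active}}\max(f_j,0)$. By (11), $\Pi\ge h^{-3}A_1/m$.

**Step 1: counting active tasks.** We show that

$$\bar\beta^2A/m\le h^{-2}(\Pi+\mu^{-2}). \tag{15}$$

If $\mu\le nh$, then $\bar\beta\le2h^2/\mu$. The left side is then at most $Ch^5\mu^{-2}(\mu^{-1}+m^{-1})$, which suffices by (6).

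If $\mu>nh$, then $h=L^2$ and $\bar\beta\le2h/n$. We may assume $A>0$. The interval $[k-h/\mu,k+h/\mu]$ then contains some $D_j$ and has length at most $2/n$. So it lies in $[0,1]$, and $\varphi$ varies on it by a bounded factor. Applying (E2) to this interval and to $[k-1/\mu,k+1/\mu]$ gives $A\le Ch(A_1+L)$. Thus

$$\frac{\bar\beta^2A}m\le\frac{Ch^6}{n^2}\Pi+\frac{CL^7}{n^2m}=\frac{Ch^6}{n^2}\Pi+\frac C{L^5B^2},$$

and (15) follows because $\mu\le4B$.

**Step 2: between-class terms.** By (3),

$$\langle\theta,\widehat v\rangle\pm\Lambda\widehat v_\lambda=T_\pm+T_0,\qquad T_\pm=\frac1m\sum_jf_j(\lambda-\mu d_j\pm\Lambda),\qquad T_0=-\frac\mu m\sum_jr_jw_j .$$

An active task has $|\lambda-\mu d_j|\le2h$. Its coefficient in $\pm T_\pm$ therefore lies in $[2h,18h]$. By (11) and (15),

$$\pm T_\pm\ge2h\Pi-18h\bar\beta^2A/m-C\mu\tau\ge(h+2)\Pi-C/(h\mu^2). \tag{16}$$

**Step 3: tasks with $z_j>h$.** These have $q_j\le\tau$, so $|r_jw_j+\beta_jw_j^+|\le3\tau$. They include all tasks with $\alpha_j\ge1/2$, because such tasks have $k-D_j\ge\Delta/4$. Their contribution to $T_0$ thus lies between $\mu S^\circ-3\mu\tau$ and $\mu S+3\mu\tau$.

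**Step 4: tasks with $z_j\le h$ and $r_j<0$.** Here $q_j\le2\bar\beta/\rho$, so $p_j>\tau$ and the task is active. Also $0\le-\mu r_jw_j\le\bar\beta h/\mu\le\bar\beta^2$. These tasks contribute between $0$ and $\bar\beta^2A/m$ to $T_0$. The remaining tasks contribute nonpositively. Together with (15) and (16), this proves the upper bound.

**Step 5: tasks with $z_j\le h$ and $r_j\ge0$.** For the lower bound we must control $\mu r_jw_j$ on these tasks. We treat the two parts of $w_j$ separately.

If $z_j<-h$, then $\mu r_jp_jw_j^+\le\mu\tau$. If the task is active, then $r_j\le q_jd_j$ gives

$$\mu r_jp_jw_j^+\le hp_jr_j/\mu\le hp_jr_j^2+h/\mu^2\le hf_j+\bar\beta^2 .$$

If $0\le z_j\le h$, then $p_j\ge1/(2h)$, so $\mu r_jq_jw_j^-\le Ch^2f_j/\mu\le f_j$.

If $z_j<0$, then $D_j>K$. This cannot happen in Case I, and it forces $D_j>\bar K$ in Case II. There we use (E3) with $x=L^2/\mu$, and (7) for the tasks with $g_j^->x$:

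$$\frac\mu m\sum_{j:D_j>\bar K}w_j^-\le\frac{Ch}\mu\Big(\frac{L^2}{n^{1/4}\mu}+\frac Lm\Big)+\mu ne^{-L^2}\le\frac C{h\mu^2}.$$

The last inequality uses $n\ge L^{80}$, $\mu\le4B$ and $m\ge n^2$.

Altogether, these tasks lower $T_0$ by at most $(h+1)\Pi+\bar\beta^2A/m+C/(h\mu^2)$. The lower bound follows from (15) and (16). ∎

### D.3 Regime II: cancellation beyond scale $B$

**Lemma D.3 (A linear potential).** In Case I, suppose (9) and (12) hold. If $\theta\in\mathcal C$ and $\mu\ge B$, then

$$\tfrac12S(\mu)\le\widehat v_\mu+K\widehat v_\lambda\le2S(\mu).$$

*Proof.* Put $\varepsilon=ne^{-\mu g_0}$. For $j\ne j_*$ we have $z_j\ge\mu g_0$, so (7) gives $q_j\le\varepsilon$. For $j=j_*$, (7) gives $|K-d_j|\le\varepsilon$ and $w_j^\pm\le\varepsilon$. Hence

$$|\widehat v_\mu+K\widehat v_\lambda-S(\mu)|=\Big|\frac1m\sum_j\{f_j(K-d_j)-r_jw_j-\beta_jw_j^+\}\Big|\le4\varepsilon .$$

For large $\nu_0$ we have $mng_0=L^8\sqrt m\ge2C_\delta$. So (9) gives $\varepsilon/S(\mu)\le C_\delta n\mu^3e^{-\mu g_0/2}$. This bound decreases for $\mu\ge B$. At $\mu=B$ it equals $C_\delta nB^3e^{-L^2/2}$, which is at most $1/8$. ∎

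### D.4 Completion of the proof

*Proof of Theorem 5.3.* **Entry.** By Theorem 5.2(c), there is a deterministic $s_1$ with $\mu_{s_1}>4M_0$ and $\ell<k_{s_1}<2$. Fix $\varepsilon>0$.

At each of the finitely many points $\theta_s$ with $s<s_1$, a task gradient is a smooth function of bounded sample averages, with denominator bounded below. Hoeffding's inequality, applied within contexts and then across tasks, gives $\|\widehat v(\theta_s)-v(\theta_s)\|\le\varepsilon$ at all these points. The failure probability is at most $C'(me^{-c'n}+e^{-c'm})\le(mn)^{-2}$, where $c',C'$ do not depend on $m,n$.

Since $\widehat v$ is $1$-Lipschitz, $\|\widehat\theta_{s_1}-\theta_{s_1}\|\le2^{s_1}\varepsilon$. For small $\varepsilon$ and large $\nu_0$, (13) gives $\widehat\theta_{s_1}\in\mathcal C$ and $4M_0\le\widehat\mu_{s_1}\le\mu_{s_1}+1\le B$. This event and $\mathcal E$ hold together with probability at least $1-(mn)^{-1}$. Choose $s_0\ge2s_1$ with $\gamma s_0\ge(\mu_{s_1}+1)^4$.

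**Part (a).** Define

$$V_\pm(\theta)=\tfrac12\|\theta\|^2\pm8\int_0^\lambda h(x)\,dx .$$

If $\mu\ge M_0-1$ and $\frac12\le k\le2$, then $\mu^2/2\le V_\pm\le3\mu^2$, and $\Lambda=8h(\lambda)$ lies in $[4h(\mu),16h(\mu)]$. The integral is convex in $\lambda$. So, for $\widehat\theta_s\in\mathcal C$ with $\widehat\mu_s\le4B$, Lemma D.2 and (E4) give

$$V_+(\widehat\theta_{s+1})\ge V_+(\widehat\theta_s)+c\gamma\widehat\mu_s^{-2}.$$

In particular, $V_+^2$ increases by at least $c\gamma$. If instead $\widehat\mu_s>4B$, then $\widehat\mu_{s+1}\ge3B$ and $V_+(\widehat\theta_{s+1})\ge4B^2$. By induction with Lemma D.1, for all $s\ge s_1$,

$$\widehat\theta_s\in\mathcal C,\qquad9\widehat\mu_s^4\ge V_+(\widehat\theta_s)^2\ge\min\{64M_0^4+c\gamma(s-s_1),\ 16B^4\}.$$

The lower bound on $V_+$ keeps $\widehat\mu_s\ge M_0$, which closes the induction. With (13), this proves (a).

**Part (b), before scale $4B$.** Add the events (9) and (12). By Lemmas C.4 and C.6, the total failure probability is at most $\delta$ for large $\nu_0$.

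Let $s_2$ be the first index $s\ge s_1$ with $\widehat\mu_s>4B$. It is finite, because $V_+^2$ grows linearly until then. It exceeds $s_0$ for large $\nu_0$, because steps are bounded. The argument for (a) shows that $\widehat\mu_s^4\ge c\gamma s$ for $s_0\le s\le s_2$, and that $\widehat\mu_s\ge B$ for all $s\ge s_2$.

For the upper bound, put

$$\widetilde V_s=V_-(\widehat\theta_s)-\tfrac12\gamma^2\sum_{s_1\le i<s}\|\widehat v(\widehat\theta_i)\|^2 .$$

By Lemma 5.1, $\widehat\mu_s^2/4\le\widetilde V_s\le3\widehat\mu_s^2$. The function $V_-$ is $\frac12\|\theta\|^2$ minus a convex function. So Lemma D.2 and (9) give $\widetilde V_{s+1}\le\widetilde V_s+C_\delta\gamma/\widetilde V_s$ for $s_1\le s<s_2$. Thus $\widetilde V_s^2$ increases by at most $C_\delta\gamma$ per step, and

$$c\gamma s\le\widehat\mu_s^4\le C_\delta\gamma s\qquad(s_0\le s\le s_2). \tag{17}$$

In this range $(\gamma s)^{1/4}\le CB\le mn$, so $\Phi(\gamma s)\asymp(\gamma s)^{1/4}$. This proves (b) for $s\le s_2$.

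**Part (b), after scale $4B$.** Put $V_s=\widehat\mu_s+K\widehat\lambda_s\in[\widehat\mu_s,3\widehat\mu_s]$. By Lemma D.3 and (9), there are $b_1,b_2>0$, depending only on $\rho$ and $\delta$, such that for $s\ge s_2$,

$$c_\delta\gamma V_s^{-3}e^{-b_1V_s/(mn)}\le V_{s+1}-V_s\le C_\delta\gamma V_s^{-3}e^{-4b_2V_s/(mn)}.$$

The functions $\Psi_i(V)=(mn)^4(e^{b_iV/(mn)}-1)^4$ are convex for $V\ge0$ and satisfy

$$4b_i^4V^3e^{b_iV/(mn)}\le\Psi_i'(V)\le4b_i^4V^3e^{4b_iV/(mn)}.$$

Also $V_{s+1}-V_s\le1/2$. Each step therefore increases $\Psi_1(V_s)$ by at least $c_\delta\gamma$, and $\Psi_2(V_s)$ by at most $C_\delta\gamma$. At $s_2$ we have $V_{s_2}\le mn$, so both are of order $\gamma s_2$ by (17). Hence $\Psi_1(V_s)\ge c_\delta\gamma s$ and $\Psi_2(V_s)\le C_\delta\gamma s$ for all $s\ge s_2$.

Inverting these inequalities proves (b), because $\log(1+cx)\asymp\log(1+x)$ on $x\ge0$ for each fixed $c>0$. ∎

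## E Fresh-Context Transfer

*Proof of Proposition 4.1.* **Upper bound.** Put $t=1/\mu+8u/N$. If $t>\eta/4$, the claim follows from $|F_N-\alpha|\le1$. Assume $t\le\eta/4$, and divide all unnormalized weights by $e^{\lambda+\mu(\alpha-t)}$.

Except with probability $e^{-Nt/8}\le e^{-u}$, the interval $[\alpha-t,\alpha]$ contains at least $Nt/2$ features. The total weight is then at least $Nt/2$. Each negative point has weight at most $e^{\mu(1-k-\alpha+t)}\le e^{-\eta\mu/4}$. Hence

$$q\le2\mu e^{-\eta\mu/4}. \tag{18}$$

Let $t_i=\mu(\alpha-t-X_i)_+$ and $\phi_i=t_ie^{-t_i}$. The $\phi_i$ are independent, lie in $[0,1]$, and have mean at most $1/\mu$. Thus $\mathbb Ee^{\sum\phi_i}\le e^{2N/\mu}$. Except with probability $e^{-u}$, we get $\sum\phi_i\le2N/\mu+u\le2Nt$. On both events,

$$|F_N-\alpha|\le t+\frac{\sum\phi_i}{\mu Nt/2}+q\le\frac5\mu+\frac{8u}N+2\mu e^{-\eta\mu/4}.$$

This proves the tail bound. Integrating over $u$ bounds the expectation.

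**Lower bound.** Let $N_\eta$ be a large constant. If $N\le N_\eta$, then with probability at least $(\rho/2)^{N_\eta}$ all features lie in $[0,\rho/2]$, and the error is at least $\rho/2$.

If $N>N_\eta$, then $\beta\ge c(\mu^{-1}+N^{-1})$ with probability at least some $c_1>0$ depending only on $\rho$. For $N\le\mu$, use the event $1/N\le a\le\rho/2$. For $N>\mu$, use Lemma C.3(i) with $(n,M)=(N,\mu)$.

Fix $u\ge1$ with $e^{-u}\le c_1/2$. For large $N_\eta$ and $\mu_\eta$ we have $t\le\eta/4$, so (18) fails with probability at most $c_1/2$. By (2), with probability at least $c_1/2$,

$$\alpha-F_N\ge\beta-q\ge\tfrac c2(\mu^{-1}+N^{-1}).\qquad∎$$

*Proof of Theorems 3.1 and 3.2.* Enlarge $\nu_0$ and $s_0$ so that Theorem 5.3(a) gives $\widehat k_s\ge\ell-\eta/2$ and $\widehat\mu_s\ge\mu_\eta$ for all $s\ge s_0$. Given the corpus, each $\widehat\theta_s$ is fixed, so Proposition 4.1 applies to it. Substituting the lower bound on $\widehat\mu_s$ from Theorem 5.3(a) proves Theorem 3.1. Substituting the two-sided bound from Theorem 5.3(b) proves Theorem 3.2. ∎
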